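# Quantum Mean Estimation at the Rate of Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum algorithms estimate one expectation quadratically faster than sampling does. For $d$ expectations, this advantage vanishes in the worst case when $d$ is large. We determine when it survives. In the Euclidean norm, we find the optimal error for every covariance bound and every query budget $n$, up to powers of $\log n$. The error is at most $\tilde O(\operatorname{Tr}\Sigma^{1/2}/n)$ in any dimension, and the estimator is not given the covariance $\Sigma$. In the maximum norm, we show that for every finite family of bounded functions, the query complexity equals the size of the family's smallest $\epsilon$-approximations, up to logarithmic factors. Both results come from one estimator, which learns an AdaGrad preconditioner from samples and uses it to divide the work between quantum estimation and ordinary averaging.

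## 1 Introduction

Given a circuit that samples a real random variable, a quantum computer can estimate its mean with error of order $1/n$ from $n$ queries, compared with $1/\sqrt n$ from independent samples (Montanaro, 2015; Kothari and O'Donnell, 2023). Applications often need many expectations under one distribution, a problem studied by van Apeldoorn (2021).

For a random vector in $\mathbb R^d$ with covariance $\Sigma$, Cornelissen et al. (2022) obtained Euclidean error

$$\tilde O\Big(\min\Big\{\sqrt{\operatorname{Tr}\Sigma/n},\ \sqrt{d\operatorname{Tr}\Sigma}/n\Big\}\Big).\tag{1}$$

They proved this optimal when only the trace is constrained. In that worst case there is no speedup for $n\le d$. A particular covariance may be much easier, but in this regime there are too few samples to learn it.

> **Q1.** *What is the optimal quantum error for a given covariance, and can it be attained when the covariance is unknown?*

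A similar gap appears in the maximum norm. All entries of a probability vector can be estimated to error $\epsilon$ with $\tilde O(1/\epsilon)$ queries (van Apeldoorn, 2021). For arbitrary large families of bounded functions, the classical exponent in $\epsilon^{-2}$ cannot be improved (Cornelissen et al., 2022).

> **Q2.** *Which property of a family of functions determines the quantum cost of estimating all its expectations?*

We answer both questions up to logarithmic factors. The starting point is an idea from Xie et al. (2025), who study adaptive optimizers. They show that measuring noise in the best trace-normalized quadratic norm, through the *adaptive variance*, removes dimension factors that the standard variance cannot avoid. They also show that a preconditioner built from observed vectors competes with the best such norm without knowing it. We find that the $\sqrt d$ in (1) is a dimension factor of this kind.

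Our contributions are as follows.

- In Section 3, we give an estimator with Euclidean error $\tilde O(\sigma_n(\Sigma)/n)$, where $\sigma_n$ is a truncated form of the adaptive variance (Theorem 3.2). The bound has no dependence on $d$.
- In Section 4.1, we obtain maximum error $\tilde O(D_n/n)$, where $D_n$ is the determinant bound of discrepancy theory (Theorem 4.1). The estimator is not given the support of the distribution.
- In Section 4.2, we prove matching lower bounds, which hold even when the covariance bound or the support is known (Theorems 4.2 and 4.3).
- In Section 4.3, we deduce that quantum query complexity and $\epsilon$-approximation size are equivalent (Corollary 4.4). For halfplanes, for example, the optimal complexity is $\tilde\Theta(\epsilon^{-4/3})$.

### 1.1 Notations

Random vectors $X\in\mathbb R^d$ have finite support and mean $\mu$. A *sampler* for $X$ is a unitary $U$ with

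$$U|0\rangle=\sum_x\sqrt{\mathbb P(X=x)}\,|x\rangle|\psi_x\rangle$$

for arbitrary unit vectors $\psi_x$. A *query* applies $U$ or $U^{-1}$, possibly with a control. We count only queries. Real arithmetic and continuous registers are idealized, since approximating them costs no queries.

The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_i=0$ for $i>d$. We write $\|\cdot\|_*$ for the nuclear norm and $c,C$ for positive absolute constants. Each theorem specifies the logarithms hidden by $\tilde O$.

## 2 From Isotropic Noise to Adaptive Variance

### 2.1 The factor $\sqrt d$ comes from a choice of preconditioner

Our quantum primitive is the gradient method of Jordan (2005), as applied to means by Cornelissen et al. (2022). We claim no novelty for it, and prove the form we need in Appendix A.

**Lemma 2.1 (Gaussian readout).** *Let $\phi:\mathbb R^d\to\mathbb R^k$ be a known map with $\|\phi(x)\|_2\le1$. For $s\ge1$ and $0<\eta<1/2$, one can use $O(s\log(s/\eta))$ queries to sample a distribution within total variation $\eta$ of $\mathcal N(\mathbb E\phi(X),s^{-2}I)$.*

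The noise is isotropic, and its scale is set by the length of the input. Ignore tails for a moment. Apply the readout to a centered and normalized copy of $H^{-1/2}X$, and map the answer back. The Euclidean error is about

$$\frac1n\sqrt{\operatorname{Tr}H\cdot\operatorname{Tr}(H^{-1}\Sigma)}.$$

The choice $H=I/d$ gives the second term of (1). The best choice gives

$$\inf_{H\succ0,\ \operatorname{Tr}H\le1}\operatorname{Tr}(H^{-1}\Sigma)=(\operatorname{Tr}\Sigma^{1/2})^2.$$

This is the adaptive variance of Xie et al. (2025) for the full positive semidefinite cone. To turn the calculation into an estimator, we must find a suitable $H$ from fewer than $d$ samples. We must also handle directions that appear only on rare events.

### 2.2 Two measures of geometry at budget $n$

**Definition 2.2.** For $\Sigma\succeq0$, let

$$\sigma_n(\Sigma)=\sum_{i\le n}\sqrt{\lambda_i}+\Big(n\sum_{i>n}\lambda_i\Big)^{1/2}.$$

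For a finite set $\mathcal C\subset\mathbb R^d$, form the matrix whose columns are its elements. Let $D_n(\mathcal C)$ be the maximum of $|\det B|^{1/k}$ over its $k\times k$ submatrices $B$ with $1\le k\le n$.

Thus $D_n$ is the determinant bound of Lovász et al. (1986), restricted to $n$ columns. It equals the hereditary discrepancy of $n$ columns up to logarithmic factors (Matoušek, 2013; Jiang and Reis, 2022).

**Proposition 2.3.**

*(a) If $m\le n$, then $\sigma_m\le2\sigma_n$. Also,*
$$\sqrt{\operatorname{Tr}\Sigma}\le\sigma_n\le2\min\{\operatorname{Tr}\Sigma^{1/2},\sqrt{n\operatorname{Tr}\Sigma}\}.$$

*(b) If $y_1,\dots,y_s\in\mathcal C\cup\{0\}$, then*
$$\operatorname{Tr}\Big(\sum_i y_iy_i^\top\Big)^{1/2}\le e(1+\log s)\sqrt{ds}\,D_s(\mathcal C).$$

*(c) If $N\ge n$, then $D_N\le\sqrt{2eN/n}\,D_n$.*

## 3 A Unified Estimator

### 3.1 Estimation with a learned preconditioner

**Definition 3.1.** Given $y_1,\dots,y_s\in\mathbb R^d$ and $K\ge1$, put

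$$M=\sum_i y_iy_i^\top,\qquad\gamma=\frac Ks\operatorname{Tr}M^{1/2},\qquad V=(M+\gamma^2I)^{1/2}.$$

The *adaptive ellipsoid* is $\mathcal E=\{x:x^\top V^{-1}x\le\gamma\}$. Let $\Pi$ project onto the range of $M$, and define

$$L=\gamma^{1/2}V^{1/2}\Pi,\qquad \phi(x)=\gamma^{-1/2}V^{-1/2}\Pi x\,\mathbf 1_{\mathcal E}(x),\qquad r(x)=(I-\Pi)x\,\mathbf 1_{\mathcal E}(x).$$

If $M=0$, set $\mathcal E=\{0\}$ and let $L,\phi,r$ vanish.

Here $V$ is the full-matrix AdaGrad preconditioner (Duchi et al., 2011). On $\mathcal E$ we have $x^\top V^{-1}x=\gamma\|\phi(x)\|_2^2+\|r(x)\|_2^2/\gamma$. Moreover, $\operatorname{Tr}(V\Pi)\le\operatorname{Tr}M^{1/2}+s\gamma\le2s\gamma$. Hence

$$x\mathbf 1_{\mathcal E}(x)=L\phi(x)+r(x),\quad\|\phi(x)\|_2\le1,\quad\|r(x)\|_2\le\gamma,\quad\|L\|_F^2\le2s\gamma^2.\tag{2}$$

We estimate the mean of $\phi$ by Lemma 2.1 and the mean of $r$ by averaging. The part of $X$ outside $\mathcal E$ is amplified and passed to the next level.

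**Algorithm 1: Adaptive quantum mean estimation**

*Input:* a sampler $U_0$ for $X_0=X$, an integer $n\ge2$, and $0<\delta\le1/20$.

Set $J=\lceil\log_3n\rceil$, $K=\lceil16J/\delta\rceil$, $N=K3^J$ and $s_j=N3^{-j}$. For $j=0,\dots,J-1$:

1. Draw $s_j$ samples of $X_j$. Form $M_j,\gamma_j,\mathcal E_j,L_j,\phi_j,r_j$ by Definition 3.1.
2. Obtain $\hat\phi_j$ by applying Lemma 2.1 to $\phi_j(X_j)$, with $s=s_j$ and $\eta=\delta/J$.
3. Draw fresh samples $Z_{j,1},\dots,Z_{j,s_j}$ of $X_j$. Set $\hat\mu_j=L_j\hat\phi_j+s_j^{-1}\sum_i r_j(Z_{j,i})$.
4. Estimate $q_j=\mathbb P(X_j\notin\mathcal E_j)$ within $1/s_j$ by amplitude estimation, with failure probability $\delta/J$. Clip the result to $[0,1/4]$ to get $\hat q_j$.
5. Follow $U_j$ by one Grover iteration that marks $x\notin\mathcal E_j$, and write $x\mathbf 1\{x\notin\mathcal E_j\}$ in a new output register. This is the sampler $U_{j+1}$ for $X_{j+1}$.

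*Return* $\hat\mu=\sum_{j<J}\hat\rho_j\hat\mu_j$, where $\hat\rho_j=\prod_{i<j}(3-4\hat q_i)^{-2}$.

### 3.2 Error in the Euclidean norm

**Theorem 3.2.** *Let $X$ have covariance $\Sigma$. Draw one sample $x_0$, run Algorithm 1 on $X-x_0$ with $\delta=1/20$, and add $x_0$ to the output. This uses $O(n\log^3n)$ queries, and with probability at least $2/3$,*

$$\|\hat\mu-\mu\|_2\le C\log^{3/2}(n)\,\frac{\sigma_n(\Sigma)}n.$$

No assumption on higher moments is needed. By Proposition 2.3(a), the bound is never worse than (1), up to logarithms.

For example, take $\lambda_i=i^{-a}$ with $a>1$ and $d\ge n$. Then (1) gives the classical rate $n^{-1/2}$, whereas Theorem 3.2 gives $\tilde O(n^{-\min\{a,2\}/2})$.

### 3.3 Technical contribution: the preconditioner covers a fresh sample

When $s<d$, the matrix $M/s$ need not approximate the second moment of $X$. The analysis needs only the following weaker property, which holds for every distribution.

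**Lemma 3.3 (Coverage).** *Let $y_1,\dots,y_{s+1}$ be independent and identically distributed, and let $4\le K\le2s$. The adaptive ellipsoid of the first $s$ vectors satisfies*
$$\mathbb P(y_{s+1}\notin\mathcal E)\le4/K.$$

The uncovered mass is therefore small, and a Grover iteration multiplies it by almost nine. Its contribution must then be divided by nine, while its standard deviation grows by only three. The remaining factor of three pays for the three calls made by the new sampler.

## 4 What Adaptivity Achieves

### 4.1 Error in the maximum norm

Xie et al. (2025) view $\|\cdot\|_\infty$ as the supremum of diagonal quadratic norms of unit trace. We need only logarithmically many of these norms, chosen adaptively. Algorithm 1 certifies its own accuracy on half of the coordinates, and we rerun it on the other half.

**Theorem 4.1.** *There is an algorithm that, given $n\ge2$ and a sampler for any $X\in[-1,1]^d$, uses $\tilde O(n)$ queries and, with probability at least $2/3$, achieves*

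$$\|\hat\mu-\mu\|_\infty\le\tilde O\Big(\frac{1+D_n(\operatorname{supp}X)}n\Big).$$

*The hidden factors are polynomial in $\log(nd)$.*

### 4.2 Knowing the geometry does not help

**Theorem 4.2.** *Let $\mathcal C\subset\mathbb R^d$ be finite and contain $0$. Suppose an $n$-query algorithm has maximum error at most $\epsilon$ with probability $2/3$ for every sampler supported on $\mathcal C$. Then*
$$\epsilon\ge\frac{D_n(\mathcal C)}{400n}.$$

**Theorem 4.3.** *Fix $\Sigma\succeq0$. Suppose an $n$-query algorithm has Euclidean error at most $\epsilon$ with probability $2/3$ for every sampler whose covariance is at most $\Sigma$ in the semidefinite order. Then*

$$\epsilon\ge c\bigg(\max_{k\le n}\frac{k\sqrt{\lambda_k}}n+\Big(\frac1n\sum_{i>n}\lambda_i\Big)^{1/2}\bigg)\ge\frac{c\,\sigma_n(\Sigma)}{n(1+\log n)}.$$

Theorems 3.2 and 4.3 answer Q1. Proposition 2.3(a) absorbs the logarithmic difference between their query budgets.

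### 4.3 Quantum queries and $\epsilon$-approximations

A family of functions $f_1,\dots,f_d$ on a finite domain corresponds to the set $\mathcal C$ of vectors $(f_1(\omega),\dots,f_d(\omega))$. We compare two quantities.

- $Q(\mathcal C,\epsilon)$ is the least positive number of queries that gives maximum error $\epsilon$, with probability $2/3$, for every sampler supported on $\mathcal C$.
- $S(\mathcal C,\epsilon)$ is the least $s\ge1$ such that every distribution on $\mathcal C$ has an *$\epsilon$-approximation* of size $s$. This is a multiset of $s$ points of its support whose average is within $\epsilon$ of its mean in $\|\cdot\|_\infty$.

**Corollary 4.4.** *For every finite $\mathcal C\subset[-1,1]^d$ and $0<\epsilon<1/2$, the quantities $Q(\mathcal C,\epsilon)$ and $S(\mathcal C,\epsilon)$ agree up to a factor polynomial in $\log(d/\epsilon)$.*

This answers Q2. A quantum query to an unknown distribution is worth as much as a point chosen with full knowledge of the distribution.

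For example, consider halfspaces on a finite set $P\subset\mathbb R^r$, with $r\ge2$ fixed. The worst-case size of an $\epsilon$-approximation is $\Theta(\epsilon^{-2r/(r+1)})$ (Alexander, 1990; Matoušek, 1995). The same bound therefore governs quantum estimation of all halfspace probabilities, up to powers of $\log(|P|/\epsilon)$.

## 5 Related Work

**Quantum mean estimation.** The closest work is Cornelissen et al. (2022). Tang (2025) reduces its logarithmic overhead, and Luo et al. (2026) treat heavy-tailed noise. To our knowledge, previous work characterizes the error neither for each covariance spectrum nor for each family of functions. Splitting a random variable into increasingly rare layers goes back to Heinrich (2002) and Montanaro (2015). Our layers are cut out by learned ellipsoids.

**Adaptive geometry and privacy.** From Xie et al. (2025) we take the adaptive variance and the principle of competing with the best quadratic norm. Our proofs do not invoke their convergence theorems. The quantity $\operatorname{Tr}\Sigma^{1/2}$ also governs private mean estimation with known covariance (Dagan et al., 2024). There, an unknown covariance forces a dependence on dimension (Gaucher et al., 2026), in contrast with Theorem 3.2. Nikolov et al. (2013) relate private query release to hereditary discrepancy, and Proposition 2.3(b) follows an argument of Matoušek et al. (2020).

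**Lower bounds.** We combine the dimension count of Farhi et al. (1999) with a truncation of weak queries, as in Berry et al. (2014). The bound for the spectral tail uses the polynomial method (Beals et al., 2001).

## 6 Conclusion

A truncated adaptive variance determines the Euclidean error of quantum mean estimation, and discrepancy determines the maximum error. A preconditioner learned from samples attains both. We have not optimized the logarithmic factors, and we leave open whether Corollary 4.4 extends to arbitrary norms.

## References

- R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 1990.
- J. van Apeldoorn. Quantum probability oracles & multidimensional amplitude estimation. TQC, 2021.
- J.-Y. Audibert, R. Munos, C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theor. Comput. Sci.*, 2009.
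- R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *JACM*, 2001.
- D. Berry, A. Childs, R. Cleve, R. Kothari, R. Somma. Exponential improvement in precision for simulating sparse Hamiltonians. STOC, 2014.
- G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.*, 2002.
- A. Cornelissen, Y. Hamoudi, S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. STOC, 2022.
- Y. Dagan, M. Jordan, X. Yang, L. Zakynthinou, N. Zhivotovskiy. Dimension-free private mean estimation for anisotropic distributions. NeurIPS, 2024.
- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- E. Farhi, J. Goldstone, S. Gutmann, M. Sipser. Bound on the number of functions that can be distinguished with $k$ quantum queries. *Phys. Rev. A*, 1999.
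- R. Gaucher, E. Linder, A. Smith, J. Ullman, L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615, 2026.
- S. Heinrich. Quantum summation with an application to integration. *J. Complexity*, 2002.
- H. Jiang, V. Reis. A tighter relation between hereditary discrepancy and determinant lower bound. SOSA, 2022.
- S. Jordan. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.*, 2005.
- R. Kothari, R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. SODA, 2023.
- L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.
- G. H. Low, I. Chuang. Hamiltonian simulation by qubitization. *Quantum*, 2019.
- B. Luo, C. Liu, J. Allcock, S. Zhang, J. Lui. Quantum speedups for stochastic optimization with heavy-tailed noise. arXiv:2607.25492, 2026.
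- J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 1995.
- J. Matoušek. The determinant bound for discrepancy is almost tight. *Proc. AMS*, 2013.
- J. Matoušek, A. Nikolov, K. Talwar. Factorization norms and hereditary discrepancy. *IMRN*, 2020.
- A. Montanaro. Quantum speedup of Monte Carlo methods. *Proc. R. Soc. A*, 2015.
- A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC, 2013.
- L. Tang. More-efficient quantum multivariate mean value estimator from generalized Grover operator. Preprint, 2025.
- R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
- S. Xie, T. Wang, B. Wu, Z. Li. A tale of two geometries: adaptive optimizers and non-Euclidean descent. arXiv:2511.20584, 2025.

## Appendix A. Auxiliary Results

**Proof of Lemma 2.1.** Put $m=\mathbb E\phi(X)$ and $b=2\sqrt{\log(4s/\eta)}$. Let $[t]_b$ denote $t$ clipped to $[-b,b]$, and let $h(u)=\mathbb E[\langle u,\phi(X)\rangle]_b$. Write $g$ for the standard Gaussian density on $\mathbb R^k$.

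A standard normal variable $\xi$ satisfies $\mathbb E(|\xi|-b)_+^2\le e^{-b^2/2}$. By Jensen's inequality,

$$\|h-\langle\cdot,m\rangle\|_{L_2(g)}\le e^{-b^2/4}=\eta/(4s).\tag{3}$$

Apply $U$, rotate a flag qubit so that its $|0\rangle$ amplitude is $[\langle u,\phi(x)\rangle]_b/b$, and apply $U^{-1}$. The block of this unitary with all ancillas zero is multiplication by $h(u)/b$.

Given a unitary with a Hermitian block $A$, Hamiltonian simulation implements $e^{itA}$ to error $\eta/2$ with $O(t+\log(1/\eta))$ controlled uses of that unitary and its inverse (Low and Chuang, 2019). Apply this with $t=sb/2$ to the wave function $\sqrt{g(u)}$. By (3), the result is within $\eta$ in norm of $e^{is\langle u,m\rangle/2}\sqrt{g(u)}$.

Measuring the latter state in the Fourier basis gives $\mathcal N(sm/2,I/4)$. Multiply the outcome by $2/s$. ∎

**Proof of Proposition 2.3.** (a) Let $h=\sum_{i\le n}\sqrt{\lambda_i}$. Then
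$$m\sum_{m<i\le n}\lambda_i\le m\sqrt{\lambda_m}\,h\le h^2,$$
which gives $\sigma_m\le2\sigma_n$. For $n\ge d$ we have $\sigma_n=\operatorname{Tr}\Sigma^{1/2}$. The remaining bounds follow from subadditivity of the square root and Cauchy–Schwarz.

(b) Let $t_1\ge t_2\ge\cdots$ be the singular values of $[y_1,\dots,y_s]$. By Cauchy–Binet, the $k$th elementary symmetric polynomial in the $t_i^2$ is the sum of all squared $k\times k$ minors. Hence
$$t_k^{2k}\le\binom dk\binom skD_s^{2k},$$
so $t_k\le e\sqrt{ds}\,D_s/k$. Sum over $k\le\min\{d,s\}$.

(c) Let $B$ be a $k\times k$ submatrix with $n<k\le N$. Partition its columns into groups $I$ of size between $n/2$ and $n$. Fischer's inequality and Cauchy–Binet give

$$(\det B)^2\le\prod_I\det(B_I^\top B_I)\le\prod_I\binom k{|I|}D_n^{2|I|}\le(2ek/n)^kD_n^{2k}.\qquad∎$$

## Appendix B. Proof for the Coverage Lemma

**Proof of Lemma 3.3.** Fix the $s+1$ vectors, and let
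$$Y=[y_1,\dots,y_{s+1}],\qquad A=YY^\top,\qquad T=\operatorname{Tr}A^{1/2}.$$
By exchangeability, it suffices to show that at most $4s/K$ of the vectors lie outside the ellipsoid built from the others. This is immediate if $T=0$, so assume $T>0$.

Put $a_i=y_i^\top A^{-1/2}y_i$, with the inverse taken on the range of $A$. Then $a_i\ge0$ and $\sum_ia_i=T$. All but at most $4s/K$ indices therefore satisfy
$$a_i\le KT/(4s)\le T/2.$$
Fix such an $i$, and let $M,\gamma,V$ be built from the other vectors.

The matrix $A^{-1/2}Y$ has operator norm at most one. Deleting column $i$ and using duality with the nuclear norm gives $\operatorname{Tr}M^{1/2}\ge T-a_i\ge T/2$. Thus $\gamma\ge KT/(2s)\ge2a_i$.

Set $W=A+\gamma^2I$. Since $y_i$ lies in the range of $A$,

$$y_i^\top W^{-1/2}y_i\le a_i\le\gamma/2.$$

Because $W^{-1}\preceq W^{-1/2}/\gamma$, we also have $y_i^\top W^{-1}y_i\le1/2$. It follows that $V^2=W-y_iy_i^\top\succeq W/2$. Operator monotonicity of the square root now yields

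$$y_i^\top V^{-1}y_i\le\sqrt2\,y_i^\top W^{-1/2}y_i\le\gamma.\qquad∎$$

## Appendix C. Unified Proof for the Estimator

### C.1 Query count and error decomposition

A call to $U_j$ costs $3^j$ queries. Amplitude estimation within $1/s$, with failure probability $\eta$, takes $O(s\log(1/\eta))$ calls (Brassard et al., 2002). Level $j$ therefore makes $O(s_j\log N)$ calls to $U_j$, and the total cost is $O(JN\log N)$ queries. Note that $Kn\le N\le3Kn$.

The ellipsoids and samplers depend only on the samples drawn in Step 1. We call these samples the *design*. By coupling, we may treat all readouts in Step 2 as exactly Gaussian, at a cost of $\delta$ in probability.

Conditionally on the earlier levels, Lemma 3.3 gives $\mathbb Eq_j\le4/K$. By Markov's inequality, the event

$$G=\Big\{\sum_{j<J}q_j\le1/4\Big\}$$

has probability at least $1-\delta$. On $G$, the numbers $\rho_j=\prod_{i<j}(3-4q_i)^{-2}$ satisfy

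$$\rho_j\le\tfrac94\,9^{-j},\tag{4}$$

because $\prod_i(1-4q_i/3)\ge2/3$.

The Grover iteration multiplies every marked amplitude by $3-4q_j$. By induction, for $x\ne0$,

$$\rho_j\mathbb P(X_j=x)=\mathbb P(X=x)\,\mathbf 1\{x\notin\mathcal E_0\cup\dots\cup\mathcal E_{j-1}\}.\tag{5}$$

Given the design, let $\mu_j=\mathbb E[X_j\mathbf 1_{\mathcal E_j}(X_j)]$, and let $F$ be the event that $X$ lies in none of the $J$ ellipsoids. Then

$$\mu=\sum_{j<J}\rho_j\mu_j+\mathbb E[X\mathbf 1_F],\qquad\mathbb P(F)\le\rho_J\le\frac9{4n^2}.\tag{6}$$

All estimates in Step 4 succeed except with probability $\delta$. When they do and $G$ holds,

$$|\log(\hat\rho_j/\rho_j)|\le4\sum_{i<j}1/s_i\le2/s_j.$$

Hence $|\hat\rho_j/\rho_j-1|\le3/s_j\le1$. With probability at least $1-3\delta$, therefore, $G$ holds and every seminorm satisfies

$$\|\hat\mu-\mu\|\le\sum_{j<J}\rho_j\Big(2\|\hat\mu_j-\mu_j\|+\frac3{s_j}\|\mu_j\|\Big)+\|\mathbb E[X\mathbf 1_F]\|.\tag{7}$$

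### C.2 Proof of Theorem 3.2

Here $K=O(\log n)$, which gives the query bound. Apply (7) to $X-x_0$, and include $x_0$ in the design. By (2),

$$\mathbb E[\|\hat\mu_j-\mu_j\|_2^2\mid\text{design}]\le\frac{\|L_j\|_F^2}{s_j^2}+\frac{\gamma_j^2}{s_j}\le\frac{3\gamma_j^2}{s_j},\qquad\|\mu_j\|_2\le3\gamma_j\sqrt{s_j}.$$

Thus the $j$th summand of (7) has conditional expectation at most $13\rho_j\gamma_j/\sqrt{s_j}$.

Let $A_j=\rho_jM_j/s_j$ on $G$, and let $A_j=0$ otherwise. On $G$, (4) gives

$$\frac{\rho_j\gamma_j}{\sqrt{s_j}}=\frac{K\sqrt{\rho_j}}{s_j}\operatorname{Tr}A_j^{1/2}\le\frac3{2n}\operatorname{Tr}A_j^{1/2}.$$

The event $G$ is contained in $\{\sum_{i<j}q_i\le1/4\}$, which is determined before level $j$ and on which (5) holds. Consequently,

$$\mathbb EA_j\preceq\mathbb E(X-x_0)(X-x_0)^\top=2\Sigma.$$

Let $P$ project onto the top $\min\{n,d\}$ eigenvectors of $\Sigma$. Since $A_j$ has rank at most $N$,

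$$\operatorname{Tr}A_j^{1/2}\le\|PA_j^{1/2}\|_*+\|(I-P)A_j^{1/2}\|_*\le\operatorname{Tr}(PA_jP)^{1/2}+\sqrt{N\operatorname{Tr}((I-P)A_j)}.$$

Both terms on the right are concave and increasing in $A_j$. Jensen's inequality gives $\mathbb E\operatorname{Tr}A_j^{1/2}\le\sqrt{6K}\,\sigma_n(\Sigma)$.

By (6) and Cauchy–Schwarz, the last term of (7), restricted to $G$, has expectation at most $\frac3{2n}\sqrt{2\operatorname{Tr}\Sigma}\le3\sigma_n/n$. The whole right side of (7), restricted to $G$, thus has expectation $O(J\sqrt K\,\sigma_n/n)$.

Apply Markov's inequality with failure probability $1/10$. The total failure probability is at most $3\delta+1/10<1/3$. ∎

### C.3 Proof of Theorem 4.1

Consider one run of Algorithm 1 on $X$, without centering. For a coordinate $f$, let $a_{jf}$ be the Euclidean norm of row $f$ of $L_j$, and put

$$v_{jf}=\frac1{s_j}\sum_i r_j(Z_{j,i})_f^2,\qquad\ell=\log(5dJ/\delta).$$

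Condition on the design. The Gaussian error in coordinate $f$ of $\hat\mu_j$ is at most $\sqrt{2\ell}\,a_{jf}/s_j$, except with probability $2e^{-\ell}$.

For the residual, we use the empirical Bernstein inequality (Audibert et al., 2009, Theorem 1). It concerns $s$ independent copies of a variable in an interval of length $b$, with empirical variance $v$. Their average is within $\sqrt{2v\ell/s}+3b\ell/s$ of the mean, except with probability $3e^{-\ell}$. By (2), $|r_j(X_j)_f|\le1+a_{jf}$, and the empirical variance is at most $v_{jf}$.

Take a union bound over $j$ and $f$, and use (4), (6), (7) and $\|\mu_j\|_\infty\le1$. With probability at least $1-4\delta$, every coordinate satisfies

$$|\hat\mu_f-\mu_f|\le w_f:=C\ell\bigg(\frac1{n^2}+\frac1N\sum_{j<J}3^{-j}\big(1+a_{jf}+\sqrt{s_jv_{jf}}\big)\bigg).$$

The algorithm can compute each $w_f$. By (2) and Proposition 2.3(b),

$$\sum_f(a_{jf}^2+s_jv_{jf})\le3s_j\gamma_j^2\le3e^2K^2(1+\log N)^2\,d\,D_N^2.$$

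Proposition 2.3(c) gives $D_N\le\sqrt{6eK}\,D_n$. Hence

$$\frac{\|w\|_2}{\sqrt d}\le C\ell\sqrt K\log N\cdot\frac{1+D_n}n.\tag{8}$$

Keep the estimates of the $\lceil d/2\rceil$ coordinates with the smallest $w_f$. Each has $w_f\le\sqrt2\|w\|_2/\sqrt d$. Repeat the procedure on the remaining coordinates, noting that deleting coordinates cannot increase $D_n$.

After $R=\lfloor\log_2d\rfloor+1$ runs, no coordinates remain. Choose $\delta=1/(20R)$. All runs then succeed with probability at least $4/5$, and $K=O(\log n\log(2d))$. The theorem follows from (8). ∎

## Appendix D. Proofs for the Lower Bounds

We defer all measurements to the end of the algorithm.

### D.1 At most $n$ hidden parameters

Fix $1\le k\le n$ and $\beta=k/(2n)$. For $\theta\in[-1,1]^k$, consider the state

$$\frac1{\sqrt k}\sum_{i=1}^k|i\rangle\big(\cos(\pi/4+\beta\theta_i)|0\rangle+\sin(\pi/4+\beta\theta_i)|1\rangle\big).$$

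Let $U_\theta$ prepare the state for $\theta=0$, rotate the bit by $\beta\theta_i$ conditionally on $i$, and then write out a fixed function of the index $I$ and bit $B$. Define $z(\theta)\in\mathbb R^k$ by $z_i=\sin(2\beta\theta_i)/k$.

**Lemma D.1.** *Let $\theta$ be uniform on $[-1,1]^k$. Suppose an algorithm makes $n$ queries to $U_\theta$ and outputs a set of volume at most $(100n)^{-k}$. This set contains $z(\theta)$ with probability less than $1/3$.*

*Proof.* Each query is a product of fixed unitaries and one exponential. The exponent is linear in $\theta$ and has norm at most $\beta$. The degree-$t$ part of the final state $\Psi_\theta$ therefore has norm at most $(n\beta)^t/t!$. Moreover,

$$\sum_{t>4k}\frac{(k/2)^t}{t!}\le8^{-4k}e^{4k}<0.02.$$

Let $P$ project onto the span of the vector coefficients of the monomials of degree at most $4k$. Then
$$\operatorname{Tr}P\le\binom{5k}k\le14^k,\qquad\|(I-P)\Psi_\theta\|<0.02.$$

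Since $dz_i/d\theta_i\ge\cos(1)/n\ge1/(2n)$, the density of $z$ is at most $n^k$. Any fixed set of the allowed volume contains $z$ with probability at most $100^{-k}$.

For each element $E_y$ of the final measurement,

$$\|E_y^{1/2}\Psi_\theta\|^2\le2\operatorname{Tr}(E_yP)+2\|E_y^{1/2}(I-P)\Psi_\theta\|^2.$$

Sum over the successful outcomes and average over $\theta$. The result is at most $2(0.14)^k+2(0.02)^2<1/3$. ∎

**Proof of Theorem 4.2.** Assume $D_n>0$. Choose $v_1,\dots,v_k\in\mathcal C$ and $k$ coordinates whose minor attains $D_n$. Let $X=Bv_I$. Its mean is
$$\frac1{2k}\sum_iv_i+\frac12\sum_iz_iv_i.$$
An estimate with maximum error $\epsilon$ confines $z$ to a set of volume at most $(4\epsilon/D_n)^k$. Lemma D.1 forces $4\epsilon/D_n>1/(100n)$. ∎

### D.2 Many more than $n$ hidden parameters

Let $\tau=1/(16\sqrt n)$, and let $\theta$ be uniform on $\{\pm1\}^k$. Given $\theta$, let $Z\in\{\pm1\}^{k\times k}$ have independent entries with $\mathbb E[Z_{\omega i}\mid\theta]=\tau\theta_i$. Write $\bar Z$ for its average row.

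**Lemma D.2.** *There are constants $C_0,C_1$ such that the following holds for $k\ge C_0n$. Suppose an algorithm makes $n$ quantum queries to whole rows of $Z$ and outputs $y$. Except with probability $3e^{-k/32}$, a uniform row of $Z$ has covariance at most $C_1^2I$, and $\|y-\bar Z\|_2>\tau\sqrt k/4$.*

*Proof.* Call $\hat\theta\in\{\pm1\}^k$ *close* if it differs from $\theta$ in at most $k/4$ places. By Hoeffding's inequality, a fixed vector is close with probability at most $e^{-k/8}$.

First consider a procedure that reads only a fixed set $T$ of at most $n$ rows. The two possible laws of an observed column have Hellinger affinity at least $(1-\tau^2)^{n/2}$. Their total variation distance $t$ is therefore at most $\tau\sqrt n=1/16$. The procedure outputs a close vector with probability at most

$$e^{-k/8}\sum_{Z_T}\max_\theta\mathbb P(Z_T\mid\theta)=e^{-k/8}(1+t)^k\le e^{-k/16}.\tag{9}$$

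The final state $\Psi(Z)$ of the quantum algorithm is a sum of functions that each depend on at most $n$ rows. Let $Z^{[T]}$ agree with $Z$ on the rows in $T$ and equal one elsewhere. Möbius inversion gives

$$\Psi(Z)=\sum_{|S|\le n}\ \sum_{T\subseteq S}(-1)^{|S\setminus T|}\Psi(Z^{[T]}),$$

because the inner sum vanishes for $|S|>n$. The number of terms is $m\le(2ek/n)^n$.

By Cauchy–Schwarz, the probability of any measurement event in $\Psi(Z)$ is at most $m$ times the sum of its probabilities in these terms. Each term describes a procedure covered by (9). Thus $\operatorname{sign}(y)$ is close with probability at most $m^2e^{-k/16}$, which is at most $e^{-k/32}$ for large $C_0$. When it is not close, $\|y-\tau\theta\|_2>\tau\sqrt k/2$.

Finally, a $k\times k$ matrix with independent, centered entries bounded by $2$ has operator norm at most $C_1\sqrt k$, except with probability $2e^{-k}$ (Vershynin, 2018, Theorem 4.4.5). Apply this to $Z-\mathbb E[Z\mid\theta]$. It gives the covariance bound and $\|\bar Z-\tau\theta\|_2\le C_1$. For large $C_0$, we have $C_1\le\tau\sqrt k/4$. ∎

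**Proof of Theorem 4.3.** Work in the eigenbasis of $\Sigma$.

For $k\le n$ with $\lambda_k>0$, use Section D.1 with $X=(2B-1)\sqrt{k\lambda_k}\,e_I$. Its covariance is at most $\Sigma$, and its mean is $\sqrt{k\lambda_k}\,z$. A ball of radius $t$ in $\mathbb R^k$ has volume at most $(5t/\sqrt k)^k$. Lemma D.1 therefore gives

$$\epsilon\ge\frac{k\sqrt{\lambda_k}}{500n}.\tag{10}$$

For the tail, take $C_0$ to be a sufficiently large integer. Let $k$ range over $C_0n,2C_0n,4C_0n,\dots$, subject to $\lambda_{2k}>0$. For each $k$, draw an independent table as in Lemma D.2. Fill coordinates $k+1,\dots,2k$ of $X$ with a uniform row of that table, scaled by $\sqrt{\lambda_{2k}}/C_1$. Choose these rows independently, and set all other coordinates to zero.

A sampler for $X$ makes one query to each table. Lemma D.2 applies to each table conditionally on the others. By a union bound, with probability at least $0.99$, the covariance of $X$ is at most $\Sigma$ and

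$$\|\hat\mu-\mu\|_2^2\ge\sum_k\frac{\tau^2k\lambda_{2k}}{16C_1^2}\ge\frac cn\sum_{i>2C_0n}\lambda_i.$$

The last step uses $\sum_{2k<i\le4k}\lambda_i\le2k\lambda_{2k}$. The assumed accuracy forces $\epsilon^2$ to be at least the right side.

The omitted indices satisfy $\frac1n\sum_{n<i\le2C_0n}\lambda_i\le2C_0\lambda_n$, which is $O(\epsilon^2)$ by (10). This proves the first inequality of the theorem. The second follows from
$$\sum_{k\le n}\sqrt{\lambda_k}\le(1+\log n)\max_{k\le n}k\sqrt{\lambda_k}.\qquad∎$$

## Appendix E. Proof for the Equivalence with $\epsilon$-Approximations

**Proof of Corollary 4.4.** The case $|\mathcal C|=1$ is trivial. Both $Q$ and $S$ are unchanged by translating $\mathcal C$, or by scaling $\mathcal C$ and $\epsilon$ together. We may therefore assume $0\in\mathcal C$ and $D_1=1$. This reduces $\epsilon$ by at most a factor of two.

Let $n^*(\epsilon)=\min\{n\ge1:D_n\le\epsilon n\}$. Hadamard's inequality gives $n^*(\epsilon)\le\lceil\epsilon^{-2}\rceil$. Proposition 2.3(c) gives

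$$\frac{D_{tn}}{tn}\le\sqrt{\frac{2e}t}\,\frac{D_n}n\qquad(t\in\mathbb N).\tag{11}$$

We compare both quantities with $n^*(\epsilon)$.

*Bounds for $Q$.* Theorem 4.2 and (11) give $Q\ge n^*(400\epsilon)\ge c\,n^*(\epsilon)$. Apply Theorem 4.1 with $n=t\,n^*(\epsilon)$, where $t$ is a sufficiently large polylogarithm. By (11), this gives $Q\le\tilde O(n^*(\epsilon))$.

*Lower bound for $S$.* Put $n=S$. Choose $v_1,\dots,v_k$ and $k$ coordinates attaining $D_n$. On these coordinates, the simplex with vertices $0,v_1,\dots,v_k$ has volume $D_n^k/k!$.

Each point of the simplex is the mean of a distribution on its vertices. The simplex is therefore covered by $\binom{n+k}k\le(2n)^k/k!$ cubes of side $2\epsilon$. Hence $D_n\le4\epsilon n$, and $S\ge n^*(4\epsilon)\ge c\,n^*(\epsilon)$.

*Upper bound for $S$.* We use the standard halving argument. Jiang and Reis (2022) show that every real $m\times N$ matrix $A$ has signs $\chi\in\{\pm1\}^N$ with
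$$\|A\chi\|_\infty\le C\sqrt{\log(2m)\log(2N)}\,\max_B|\det B|^{1/k},$$
where $B$ ranges over the $k\times k$ submatrices of $A$ for all $k\ge1$.

Apply this to an even number $N$ of columns from $\mathcal C$, with a row of ones appended. A minor using that row is at most $kD_N^{k-1}\le(2D_N)^k$ in absolute value. We obtain signs with discrepancy at most
$$b_N=C\sqrt{\log(2d)\log(2N)}\,D_N.$$
Flipping at most $b_N/2$ signs balances the two classes. Keeping one class then changes the average by at most $2b_N/N$.

Start with $2^ln$ support points whose average is within $\epsilon/2$ of $\mu$. Such points exist for large $l$. Halve until $n$ points remain. By (11), the total change is at most

$$\sum_{j\ge1}\frac{2b_{2^jn}}{2^jn}\le C\sqrt{\log(2d)\log(2n)}\,\frac{D_n}n.$$

By (11) again, this is at most $\epsilon/2$ for some $n=\tilde O(n^*(\epsilon))$. ∎
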